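# The Price of Pre-training a Data Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-class method is trained once, whereas a data depth solves a new optimisation problem for every test point. The halfspace depth is the risk of a classifier whose positive class never changes, so one may hope to do the hard work in advance. We determine how far this is possible. Allow unlimited pre-training on a symmetric dataset in $\mathbb R^d$. Ask the model only to tell points of depth almost $0$ from points whose depth stays almost $1/2$ when they are moved $\Lambda$ times further from the centre. Under the non-uniform exponential time hypothesis, the worst-case size of the best model is $\exp(d^{1+o(1)}/\Lambda^2)$, throughout the range $1\le\Lambda\le\sqrt d$. Polynomial size is possible at $\Lambda=\sqrt d$, and at a smaller power of $d$ if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. A Mahalanobis distance on polynomial features attains the optimal exponent. The same law holds for bounded-loss depths with linear classifiers and for the projection depth. The lower bound follows from a universality theorem: the outliers of one fixed dataset can encode any set recognised by a small nondeterministic circuit.

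## 1 Introduction

A data depth ranks the points of $\mathbb R^d$ from the centre of a distribution outwards. The halfspace depth [Tukey, 1975] is the standard example. It is attractive for anomaly detection because contaminating a fraction of the data changes it by at most that fraction. Competitors such as the One-Class SVM have another advantage: after training, a new point costs one evaluation of a fixed function.

Castellanos and Mozharovskyi [2025] expressed the halfspace depth of $z$ as the least risk of a linear classifier that must separate the dataset from $z$. Varying the loss and the classifiers gave them the family of *loss depths*. They name the cost at test time as a limitation and suggest pre-training as a remedy, since the positive class is the same for all $z$. If this worked, a robust depth could be compiled into a fast one-class model.

Known hardness results do not exclude this. The halfspace depth is NP-hard to compute [Johnson and Preparata, 1978], and the hardness of learning halfspaces makes it hard even to tell depth near $0$ from depth near $1/2$ [Feldman et al., 2009; Guruswami and Raghavendra, 2009]. But these reductions put the hard instance in the dataset, where pre-training can solve it once and for all. Briend et al. [2023] rule out one particular model, a short list of random directions. On the positive side, Gupta and Narayanan [2024] build data structures for the depth regions of a convex body. The closest general lower bounds concern decoding and lattice problems with preprocessing [Bruck and Naor, 1990; Khot et al., 2014].

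We find the exact exponent of the trade-off between the size of a pre-trained model and its accuracy. Section 2 states the result. The upper bound, in section 3, is a finite-precision form of a theorem of Barvinok [2003]. Our contribution is the matching lower bound of section 4, which holds for every architecture and every training method. Section 5 treats other depths and random test points.

The lower bound does not use the PCP theorem, but it borrows several ideas. Signed combinations of local assignments come from Dinur et al. [2003]. The use of power sums and Hankel determinants to exploit sparsity comes from the hardness proof for the closest vector problem by OpenAI [2026]. Our gluing steps are close to flat extension [Curto and Fialkow, 1996] and to Barto and Kozik [2022]. The encoding of circuits follows the literature on short proofs [Polishchuk and Spielman, 1994; Ben-Sasson and Sudan, 2008].

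**Notations.** We write $[n]=\{1,\dots,n\}$, $\|u\|$ for the Euclidean norm, $\|u\|_0$ for the number of non-zero entries, and $u_I$ for the restriction of $u$ to $I$. Circuits are made of NAND gates, and their size counts inputs and gates. A *nondeterministic* circuit has extra inputs, and recognises the strings for which some value of these gives output $1$.

## 2 Halfspace depth: what a model must learn

For $X\sim Q$, the halfspace depth is
$$HD(z|Q)=\inf_{\|u\|=1}\mathbb P(\langle u,X\rangle\ge\langle u,z\rangle).$$
A *query* is a point of $\mathbb Z^d$ whose coordinates have at most $d^3$ bits. A *dataset* is the empirical distribution of at most $d^2$ queries. Any larger polynomial bounds would give the same results. A dataset is *symmetric* if $X$ and $-X$ have the same law. Its depth regions are then convex and symmetric about $0$.

**Definition 2.1.** Fix levels $\alpha<\alpha'$. A *detector* for a symmetric dataset $Q$, with *distortion* $\Lambda\ge1$, is a circuit that

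- accepts every query $z$ with $HD(\Lambda z|Q)\ge\alpha'$;
- rejects every query $z$ with $HD(z|Q)\le\alpha$.

Let $S_d(\Lambda)$ be the least $S$ such that every symmetric dataset in $\mathbb R^d$ has such a detector of size at most $S$.

The detector may depend on $Q$ in any way, so training is free. Only storage and evaluation are charged. Any finite-precision model with polynomial description length and evaluation time is a circuit of polynomial size.

A dataset is itself a short description of its depth, so a lower bound must be computational. For the sharp exponent we use the following assumption. It follows from the non-uniform exponential time hypothesis by the sparsification lemma [Impagliazzo et al., 2001].

**Assumption E.** There is no $a<1$ such that satisfiability of 3-CNF formulas of bit length $k$ has circuits of size $\exp(O(k^a))$.

**Theorem 2.2.** *Fix $0<\alpha<\alpha'<1/2$ and $0<b\le1/2$.*

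1. *$S_d(d^b)\le\exp(O(d^{1-2b}\log d))$. In particular, $S_d(\sqrt d)$ is polynomially bounded.*
2. *For $b<1/2$, $S_d(d^b)$ is polynomially bounded if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*
3. *Under Assumption E,*
$$\limsup_{d\to\infty}\frac{\log\log S_d(d^b)}{\log d}=1-2b .$$

The exponent does not depend on the levels. Separating depth $0.001$ from depth $0.499$ is as expensive, on this scale, as separating $0.25$ from $0.251$.

Letting $b\to0$ covers the case without distortion. Under Assumption E, a model that approximates the depth within a fixed additive error below $1/4$ needs size $\exp(d^{1-o(1)})$ for infinitely many $d$. Exact computation with no pre-training at all takes time $\exp(O(d\log d))$.

## 3 Ellipsoids on polynomial features

Let $\varphi(z)$ be the vector of the $R=\binom{d+j-1}{j}$ monomials of degree $j$ in $z$. Barvinok [2003] approximates a norm by applying John's theorem in this feature space. We use the exchange argument of optimal design [Fedorov, 1972] instead, which avoids rounding.

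**Proposition 3.1.** *Let $K\subseteq\mathbb R^d$ be non-empty, convex and symmetric about $0$, and let $\Lambda\ge(2R)^{1/(2j)}$. There are queries $z_1,\dots,z_{2R}$ such that the rule*
$$\text{accept } z\iff\varphi(z)=\sum_i c_i\varphi(z_i)\ \text{ for some } c \text{ with } \|c\|\le1 \tag{1}$$
*accepts every query with $\Lambda z\in K$ and rejects every query outside $K$.*

*Proof.* Let $Z$ be the finite set of queries with $\Lambda z\in K$, and work in the span of $\varphi(Z)$. Choose $z_1,\dots,z_{2R}\in Z$, with repetitions allowed, to maximise the determinant of $\Sigma=\sum_i\varphi(z_i)\varphi(z_i)^\top$. If $Z=\{0\}$, take all $z_i=0$.

Adding a point $z\in Z$ multiplies the determinant by $1+\rho$, where $\rho=\varphi(z)^\top\Sigma^{-1}\varphi(z)$. The leverages of the resulting $2R+1$ vectors sum to at most $R$. Deleting the vector of least leverage therefore multiplies the determinant by more than $1/2$. Maximality gives $\rho<1$. Since $\rho$ is the least value of $\|c\|^2$ in (1), $z$ is accepted.

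Conversely, let $z$ be accepted. For every $u$, the power $\langle u,z\rangle^j$ is linear in $\varphi(z)$, so
$$|\langle u,z\rangle|^j\le\sqrt{2R}\,\max_i|\langle u,z_i\rangle|^j\le\max_i|\langle u,\Lambda z_i\rangle|^j .$$
Hence $z$ lies in the convex hull of the points $\pm\Lambda z_i$, which is contained in $K$. ∎

For $j=1$, rule (1) is an ellipsoid and has distortion $\sqrt{2d}$.

*Proof of Theorem 2.2(1).* For $j\le d$ we have $R\le(2ed/j)^j$, so $(2R)^{1/(2j)}\le4\sqrt{d/j}$. Take $K=\{z:HD(z|Q)\ge\alpha'\}$ and $j=\lceil16d^{1-2b}\rceil$, which is at most $d$ for large $d$. Rule (1) is rational linear algebra on $d^{O(j)}$ bits, so it has a circuit of size $d^{O(j)}$. ∎

## 4 Universal datasets

We now build one dataset that serves all instances of a problem at once. The instance enters only through the query.

**Theorem 4.1.** *Fix $\varepsilon,\eta\in(0,1/2)$ and let $d$ be large enough. Let $L\subseteq\{0,1\}^k$ be recognised by a nondeterministic circuit of size at most $d^{1-\eta}$, and put $\Lambda=d^{-\eta}\sqrt{d/k}$. There are a symmetric dataset $Q$ of $O(d)$ points, and a map $s\mapsto z_s$ from $\{0,1\}^k$ to queries computed by a circuit of size $d^{O(1)}$, with the following properties.*

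- *If $s\in L$, some unit vector $u$ satisfies $\langle u,z_s\rangle\ge d$ and*
$$Q\big(|\langle u,X\rangle|\le\tfrac14\langle u,z_s\rangle\big)\ge1-\varepsilon. \tag{2}$$
- *If $s\notin L$, every vector $u$ satisfies*
$$Q\big(|\langle u,X\rangle|\ge\Lambda|\langle u,z_s\rangle|\big)\ge1-\varepsilon. \tag{3}$$

*In particular, $HD(z_s|Q)\le\varepsilon$ in the first case, and $HD(tz_s|Q)\ge(1-\varepsilon)/2$ for all $0\le t\le\Lambda$ in the second.*

### 4.1 Sparse classifiers

The main step is to construct a linear space whose sparse vectors are short combinations of elements of a prescribed set. Two features are needed for the exact exponent: the dimension is almost linear, and the decoding has no error term. The proof is in Appendix A.

**Proposition 4.2.** *Fix an integer $C\ge1$ and $\eta>0$, and let $N$ be large enough. Let $\Omega\subseteq\{\pm1\}^m$ be recognised by a nondeterministic circuit of size at most $N$. There are integers $d_0\le N^{1+\eta}$ and $M\ge1$, a set $I\subseteq[d_0]$, and a $d_0\times d_0$ integer matrix $A$ with entries bounded by $2^N$, such that:*

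*(a) for each $a\in\Omega$, some $u\in\ker A\cap\{0,\pm1\}^{d_0}$ has $u_{[m]}=a$ and $\|u_I\|_0=M$;*

*(b) if $u\in\ker A$ and $\|u_I\|_0\le CM/4$, then $u_{[m]}$ is a linear combination of at most $C$ elements of $\Omega$.*

We apply it to almost orthogonal vectors, given by a standard code.

**Lemma 4.3.** *For $1\le k\le m$ there is a map $E:\{0,1\}^k\to\{\pm1\}^m$, computed by a circuit of size $m(\log m)^{O(1)}$, such that $|\langle E(s),E(s')\rangle|\le2\sqrt{km}$ for all $s\ne s'$.*

*Proof.* Put $E(s)_i=(-1)^{(Ts)_i}$, where $T$ is a uniformly random $m\times k$ Toeplitz matrix over $\mathbb F_2$. For $s\ne0$ the vector $Ts$ is uniform. By Hoeffding's inequality and a union bound over the differences $s-s'$, the bound fails with probability at most $2^{k+1}e^{-2k}<1$. Applying $T$ is a polynomial multiplication, which has circuits of the stated size [Schönhage and Strassen, 1971]. ∎

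### 4.2 Gaussian data with cellwise outliers

The dataset is drawn from a Gaussian law in which some coordinates suffer rare gross errors. The covariance forces a good classifier to lie close to $\ker A$. The gross errors force it to be nearly sparse.

*Proof of Theorem 4.1.* Put $\delta=\varepsilon/3$, $C=\lceil(4/\delta)\ln(1/\delta)\rceil$ and $m=\lceil d^{1-\eta/2}\rceil$. Note that $k\le d^{1-\eta}=o(m)$. The set $\Omega=E(L)$ is recognised by a nondeterministic circuit of size at most $N=\lfloor d^{1-\eta/3}\rfloor$. Apply Proposition 4.2 with $\eta/3$ in place of $\eta$. Then $d_0\le d$, and we pad $A$ with zeros to size $d\times d$. Let $e_s=(E(s),0)\in\mathbb R^d$.

*Step 1: an inequality for $s\notin L$.* Suppose first that $u\in\ker A$ and $\|u_I\|_0\le CM/4$. Then $u_{[m]}=\sum_ic_iE(s_i)$ with at most $C$ distinct $s_i\in L$. Lemma 4.3 gives
$$\|u\|^2\ge(m-2C\sqrt{km})\|c\|^2\ge\tfrac m2\|c\|^2,$$
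and therefore
$$|\langle u,e_s\rangle|\le2\sqrt{Ckm}\,\|c\|\le\sqrt{8Ck}\,\|u\|. \tag{4}$$

Now let $u$ be arbitrary. Let $S\subseteq I$ index the $\lfloor CM/4\rfloor$ entries of $u_I$ that are largest in absolute value, or all entries if there are fewer. Let $\theta(u)=\max_{i\in I\setminus S}|u_i|$, with $\max\emptyset=0$. Let $A_S$ be $A$ with the unit rows indexed by $I\setminus S$ appended.

Cramer's rule, applied to a maximal non-singular submatrix of the integer matrix $A_S$, gives
$$\operatorname{dist}(u,\ker A_S)\le2^{2d^2}\|A_Su\|_\infty .$$
Apply (4) to the orthogonal projection of $u$ on $\ker A_S$. With $H=2^{3d^2}$, we obtain
$$|\langle u,e_s\rangle|\le\sqrt{8Ck}\,\|u\|+H\max\{\|Au\|,\theta(u)\}. \tag{5}$$

*Step 2: the distribution.* Let $G,G',G''$ be standard Gaussian vectors. Let $\xi_i$ be Bernoulli with parameter $\delta/M$ for $i\in I$, and zero otherwise. Take all of these independent, and set
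$$Y=d\,\big(G+HA^\top G'+H\operatorname{diag}(\xi)G''\big).$$
Given $\xi$, the variable $\langle u,Y\rangle$ is centred Gaussian with standard deviation $d\sigma$, where
$$\sigma^2=\|u\|^2+H^2\|Au\|^2+H^2\sum_{i\in I}\xi_iu_i^2 .$$

Let $s\notin L$ and $u\neq0$. If $\theta(u)>0$, more than $CM/4$ indices $i\in I$ have $|u_i|\ge\theta(u)$. So $\sigma\ge H\theta(u)$ with probability at least $1-e^{-\delta C/4}\ge1-\delta$. On this event, (5) gives $|\langle u,e_s\rangle|\le4\sqrt{Ck}\,\sigma$. A standard Gaussian lies in $[-\delta,\delta]$ with probability at most $\delta$. Hence, with probability at least $1-2\delta$,
$$|\langle u,Y\rangle|\ge\delta d\,\max\Big\{\|u\|,\ \frac{|\langle u,e_s\rangle|}{4\sqrt{Ck}}\Big\}. \tag{6}$$

Let $s\in L$, and take $u$ from Proposition 4.2(a) with $u_{[m]}=E(s)$. Then $\langle u,e_s\rangle=m$. Since $u_I$ has $M$ non-zero entries, $\sigma=\|u\|\le\sqrt d$ with probability at least $1-\delta$. By Chebyshev's inequality, with probability at least $1-2\delta$,
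$$|\langle u,Y\rangle|\le d^{3/2}/\sqrt\delta . \tag{7}$$

*Step 3: the dataset.* Slabs have VC dimension $O(d)$. By uniform convergence [Vapnik and Chervonenkis, 1971], some sample of $O(d)$ copies of $Y$ matches the probability of every slab within $\delta$. We can also require all its coordinates to be bounded by $2^{4d^2}$, which holds with probability tending to one. Each instance of (6) and (7) then holds on a fraction at least $1-\varepsilon$ of the sample.

Round the points to $\mathbb Z^d$ and add their opposites. This is $Q$. Rounding changes $\langle u,Y\rangle$ by at most $\frac12\sqrt d\,\|u\|$, so for large $d$ it costs at most a factor $2$ in (6) and (7).

Finally, let $z_s=\tau e_s$ with $\tau=\lceil8d^{3/2}/(m\sqrt\delta)\rceil$. For $s\in L$, (7) gives (2) for the unit vector $u/\|u\|$, and $\tau m/\|u\|\ge d$. For $s\notin L$, (6) gives (3) as soon as $\Lambda\tau\le\delta d/(8\sqrt{Ck})$. This holds for large $d$, because $\Lambda\tau=O(d^{1-\eta/2}/\sqrt k)$. ∎

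### 4.3 Lower bounds

*Proof of Theorem 2.2(2) and (3).* The case $b=1/2$ of part (3) follows from part (1), so let $b<1/2$.

Let $L$ be the set of satisfiable 3-CNF formulas of bit length $k$. It has nondeterministic circuits of size $k(\log k)^{O(1)}$: guess a value for each occurrence of a variable, check the clauses, and check consistency with a sorting network.

Choose $\eta>0$ with $\beta=1-2b-2\eta>0$, and put $d=\lceil k^{1/\beta}\rceil$. For large $k$, Theorem 4.1 applies with $\Lambda\ge d^b$ and any fixed $\varepsilon<\min\{\alpha,1-2\alpha'\}$. A detector for $Q$ with distortion $d^b$ rejects $z_s$ exactly when $s\in L$. So $L$ has circuits of size
$$S_d(d^b)+d^{O(1)}.$$

If $S_d(d^b)$ is polynomially bounded, this gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. Conversely, deciding whether some closed halfspace contains $z$ and at most a given number of data points is in NP. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, even $S_d(1)$ is therefore polynomially bounded.

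If the limit superior in part (3) is below $1-2b$, then $S_d(d^b)\le\exp(d^a)$ for some $0<a<1-2b$ and all large $d$. Choose $\eta$ so that $\beta>a$. Then $L$ has circuits of size $\exp(O(k^{a/\beta}))$, contrary to Assumption E. Part (1) gives the reverse inequality. ∎

## 5 Extension

### 5.1 Other depths

Definition 2.1 makes sense for any depth. With affine classifiers $f$, the loss depth of Castellanos and Mozharovskyi [2025] is
$$D_l(z|Q)=\inf_f\ \tfrac12\mathbb E_{Q}\,l_+(f(X))+\tfrac12l_-(f(z)).$$

▷ **Bounded losses.** Call $l$ *bounded* if $l_+$ is non-increasing, $l_-$ is non-decreasing, both take values in $[0,1]$ with infimum $0$, and $c_l=\frac12\inf_t(l_+(t)+l_-(t))>0$. After scaling, the ramp, sigmoid and truncated logistic losses are examples.

**Corollary 5.1.** *For a bounded loss and levels $0<\alpha<\alpha'<c_l/2$, parts (1) and (3) of Theorem 2.2 and the "only if" of part (2) hold for $D_l$.*

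*Proof.* The depth is an infimum of quasi-concave functions of $z$, so its regions are convex. They are symmetric when $Q$ is. Proposition 3.1 gives the upper bound.

For an affine $f$ with $f(z)=t$, the set $\{f\le t\}$ has mass at least $HD(z|Q)$. The risk of $f$ is thus at least
$$\tfrac12HD(z|Q)\,l_+(t)+\tfrac12l_-(t)\ge c_l\,HD(z|Q).$$
This handles $s\notin L$.

For $s\in L$, take $u$ as in (2) and $f(x)=T(1-2\langle u,x\rangle/\langle u,z_s\rangle)$. Then $f(z_s)=-T$, and $f\ge T/2$ on a set of mass at least $1-\varepsilon$. For a large constant $T$, the risk is at most $\varepsilon$. The argument of section 4.3 now applies with $\varepsilon$ small enough. ∎

▷ **Regularisation.** The last classifier has weights $w$ of norm at most $2T/d$. So the lower bounds also hold when the depth is the risk of a minimiser penalised by $\lambda\|w\|^2$, with $\lambda$ fixed and a free intercept.

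▷ **Projection depth.** This depth is $1/(1+O(z))$, where $O$ is the Stahel–Donoho outlyingness [Zuo, 2003]. For symmetric $Q$, and with $0/0=0$,
$$O(z)=\sup_u\frac{|\langle u,z\rangle|}{\operatorname{med}|\langle u,X\rangle|}.$$
This function is convex, even and positively homogeneous. By (2), $O(z_s)\ge4$ for $s\in L$. By (3), $O(z_s)\le1/\Lambda$ for $s\notin L$. After multiplying the queries by a constant, we obtain the conclusions of Corollary 5.1 at all levels $0<\alpha<\alpha'<1$.

### 5.2 Anomaly detection

Thresholding the logistic regression depth or the SVM depth gives a circuit of polynomial size. This stays true if efficiently computable features and the hyperparameters are tuned on the dataset at any cost. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, these depths therefore track the halfspace depth with no better worst-case exponent than an ellipsoid does.

Under a standard cryptographic assumption, the failure also occurs on random test points.

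**Corollary 5.2.** *Assume that one-way functions secure against polynomial-size circuits exist. Fix $0<b<1/2$ and $0<\varepsilon<1/3$. For all large $d$ there are a symmetric dataset $Q$ and random queries $Z_{\rm out},Z_{\rm in}$, sampled by polynomial-size circuits, such that:*

- *$HD(Z_{\rm out}|Q)\le\varepsilon$ always, and $HD(d^bZ_{\rm in}|Q)\ge(1-\varepsilon)/2$ with probability $1-o(1)$;*
- *every score computed by polynomial-size circuits, which may depend on $Q$, separates $Z_{\rm out}$ from $Z_{\rm in}$ with AUC $1/2+o(1)$.*

*The halfspace depth itself thus has AUC $1-o(1)$.*

*Proof.* There is a pseudorandom generator from $k/2$ bits to $k$ bits [Håstad et al., 1999]. Take $k=2\lfloor d^c\rfloor$. For small $c$ and $\eta$, Theorem 4.1 applies to its range $L$ with $\Lambda\ge d^b$. Let $Z_{\rm out}=z_s$ with $s$ pseudorandom, and $Z_{\rm in}=z_s$ with $s$ uniform. A uniform string lies in $L$ with probability at most $2^{-k/2}$, which gives the first claim.

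Given a string $s$, compare the score of $z_s$ with that of an independent $Z_{\rm in}$, breaking ties at random. The comparison succeeds with probability $1/2$ when $s$ is uniform, and with probability equal to the AUC when $s$ is pseudorandom. Security of the generator gives the second claim. ∎

## 6 Conclusion

**Discussion.** In the worst case, the per-point optimisation behind the halfspace depth cannot be paid for in advance. What pre-training can keep is described by $\Lambda^2\log S=d^{1+o(1)}$, and an ellipsoid in feature space already achieves it. Deeper architectures and longer training do not improve the exponent.

**Limitations.** The lower bounds are conditional, as Theorem 2.2(2) shows they must be at present. The hard datasets have an ill-conditioned covariance and very large gross errors. We claim nothing about well-behaved data.

Symmetry is needed for the upper bound. Given a dataset $Q$, let $Q'$ put mass $1/2$ at the origin of $\mathbb R^{d+1}$ and mass $1/2$ on the law of $(X,1)$. Then $HD(t(z,1)|Q')=\frac12HD(z|Q)$ for all $0<t\le1$. Indeed, a halfspace containing $t(z,1)$ contains $0$ or $(z,1)$. Conversely, the halfspaces $\{(x,h):\langle u,x-hz\rangle+\delta(h-t)\ge0\}$ attain the bound for small $\delta>0$. For such data, dilating about the median does not make the task easier.

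**Outlook.** Losses growing like $|t|^p$ with $0<p<1$ lie between the bounded and the convex case, and their exponent is open. So is the trade-off when the level $\alpha$ decreases as a power of $d$.

## A Proofs

This appendix proves Proposition 4.2. A computation is encoded by polynomials in $r$ variables, and each point $v$ of a grid sees their restrictions to the axis-parallel lines through $v$. Sparsity forces most of these views to be signed measures with few atoms. We then glue the atoms into global polynomials.

Throughout, $C$ is fixed and $\ell=4C(C+1)$. A signed measure is *$C$-atomic* if it is supported on at most $C$ points.

### A.1 Background

**(F1)** A non-zero polynomial of total degree $\Delta$ vanishes on a fraction at most $\Delta/B$ of $[B]^r$. This is the Schwartz–Zippel lemma.

**(F2)** Given $c$ distinct points, a product of $c-1$ affine functions can vanish at all of them but a prescribed one. Hence two $C$-atomic measures that agree on polynomials of degree at most $2C$ are equal.

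**(F3)** Every permutation of $[n]^r$ is a composition of $2r-1$ permutations, each of which changes only one fixed coordinate [Beneš, 1965].

To see (F3), consider a permutation of $[n]\times W$. Join the $W$-part of each point to the $W$-part of its image. This bipartite multigraph is $n$-regular, so it has a proper edge colouring with $n$ colours. Replace the first coordinate by the colour, move within $W$, and correct the first coordinate. Then apply induction to the middle step.

### A.2 From sparsity to few atoms

Real numbers indexed by the multilinear monomials of bounded degree in $\omega\in\{0,1\}^p$ define a linear functional $\mu$ on polynomials of that degree, through the rule $\omega_i^2=\omega_i$. We call them moment variables.

**Lemma A.1.** *There is $K=K(C)$ with the following property. For each $p\ge2$ there are $M_0\ge1$ and a homogeneous linear system in moment variables $\mu$ and further variables $y$. It has at most $p^K$ variables and integer coefficients bounded by $p^K$, and:*

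*(a) for each $\omega\in\{0,1\}^p$ it has a $0/1$ solution with $\mu=\delta_\omega$ and $\|y\|_0=M_0$;*

*(b) in any solution with $\|y\|_0\le CM_0/2$, $\mu$ agrees with a $C$-atomic measure on polynomials of degree at most $\ell$.*

*Proof.* Put $t=(C+1)\ell$, $\kappa=(C+1)2^{t+1}$, $D=\binom{p+\kappa}{\kappa}$ and $M_0=4D$.

*A test set.* There is a list $\mathcal G$ of $M_0$ points of $[128\kappa]^p$ such that no non-zero polynomial of degree at most $\kappa$ vanishes on half of it. Indeed, draw the points independently and uniformly. Fix $2D$ positions and reveal them in order. While some non-zero polynomial vanishes at all revealed points, the next point fails to lower the dimension of the space of such polynomials with probability at most $1/128$, by (F1). If that space is non-zero at the end, there were more than $D$ failures. This has probability at most $2^{2D}128^{-D}$. A union bound over at most $2^{4D}$ sets of positions gives $2^{-D}<1$.

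*The system.* Take moment variables up to degree $2^{t+1}$, and variables $y_{g,h}$ for $g\in\mathcal G$ and integers $0\le h\le128\kappa p$. Impose
$$\sum_hy_{g,h}\,h^j=\mu(\langle g,\omega\rangle^j)\qquad(g\in\mathcal G,\ 0\le j\le2^{t+1}).$$
Part (a) holds with $y_{g,h}=\mathbf 1\{\langle g,\omega\rangle=h\}$.

*Sparse marginals.* In part (b), at least half of the $g\in\mathcal G$ have $\|y_{g,\cdot}\|_0\le C$. For these, the Hankel matrix
$$\mathcal H(g)=\big(\mu(\langle g,\omega\rangle^{i+j})\big)_{0\le i,j<2^t}$$
has rank at most $C$. Its minors of order $C+1$ are polynomials in $g$ of degree at most $\kappa$. They therefore vanish for all $g\in\mathbb R^p$.

For $T\subseteq[p]$ with $|T|\le t$, define the marginal $\mu_T(a)=\mu(\mathbf 1\{\omega_T=a\})$ on $\{0,1\}^T$. Let $g$ have entries $1,2,4,\dots$ on $T$ and zeros elsewhere. Then $\mathcal H(g)=V^\top\operatorname{diag}(\mu_T)V$, where $V$ is a Vandermonde matrix of full row rank. So the number $\sigma(T)$ of atoms of $\mu_T$ is at most $C$.

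*Gluing.* Every atom of $\mu_T$ extends to an atom of any larger marginal, so $\sigma$ is monotone. Start from $T=\emptyset$, and add a set of at most $\ell$ indices whenever this increases $\sigma$. The process stops after at most $C$ steps. Then $|T|\le C\ell$, and $\sigma(T\cup S)=\sigma(T)$ whenever $|S|\le\ell$.

Consequently, each atom $a$ of $\mu_T$ extends to exactly one atom of $\mu_{T\cup S}$, with the same mass, and $\mu_{T\cup S}$ has no other atoms. Taking $S=\{i\}$ defines a bit $\omega^a_i$ for each $i\in[p]$. Marginalising from $T\cup S$ to $T\cup\{i\}$ shows that the extension of $a$ to $T\cup S$ is the restriction of $\omega^a$. Thus $\sum_a\mu_T(a)\delta_{\omega^a}$ agrees with $\mu$ on every monomial in at most $\ell$ variables. ∎

### A.3 Atoms depending on a parameter

**Lemma A.2.** *For $v\in\mathbb R^r$, let $\mu_v$ be a linear functional on polynomials of degree at most $\ell$ in a real vector $J$. Suppose that each map $v\mapsto\mu_v(P)$ is a polynomial of total degree at most $\Delta$. Let $B>2(C+1)\Delta$, and suppose that $\mu_v$ is given by a $C$-atomic measure for at least half of the $v\in[B]^r$. Then there are an open box $U\subseteq\mathbb R^r$ and measures*
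$$\nu_v=\sum_{a=1}^c c_a(v)\,\delta_{J_a(v)}\qquad(v\in U),$$
*with $c\le C$ and $c_a,J_a$ real-analytic, such that $\mu_v$ and $\nu_v$ agree on polynomials of degree at most $2C+2$.*

*Proof.* Call the grid points in the hypothesis good. Let $c$ be the largest number of atoms at a good point, attained at $v^0$. Consider the bilinear form $(P,P')\mapsto\mu_v(PP')$ on polynomials of degree at most $\ell/2$. Its minors of order $c+1$ vanish at all good points, hence identically by (F1). Its rank is thus at most $c$ for every $v$. If $c=0$ we are done.

Choose a linear form $\lambda=\lambda(J)$ that takes distinct values at the atoms of $\mu_{v^0}$. The Gram matrix of $1,\lambda,\dots,\lambda^{c-1}$ is non-singular at $v^0$, and so on a box $U$ around $v^0$. On $U$, these $c$ polynomials form a basis modulo the kernel of the bilinear form.

Hence there are a monic univariate polynomial $\chi_v$ of degree $c$, and a vector $\psi_v$ of univariate polynomials of degree less than $c$, such that $\chi_v(\lambda)$ and all coordinates of $J-\psi_v(\lambda)$ lie in the kernel. They are unique, and their coefficients are rational functions of $v$ without poles in $U$.

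The roots of $\chi_{v^0}$ are the $c$ values of $\lambda$ at the atoms. After shrinking $U$, the polynomial $\chi_v$ has distinct real roots $\theta_a(v)$, analytic in $v$. Put $J_a(v)=\psi_v(\theta_a(v))$, and define the weights by the Vandermonde system
$$\sum_ac_a(v)\,\theta_a(v)^i=\mu_v(\lambda^i)\qquad(0\le i<c).$$

Let $\deg P\le2C+2$, and let $\rho$ be the remainder of $P\circ\psi_v$ on division by $\chi_v$. Then $P(J)-\rho(\lambda)$ is a combination of $\chi_v(\lambda)$ and the coordinates of $J-\psi_v(\lambda)$, with polynomial multipliers of degree at most $C(2C+2)=\ell/2$. So $\mu_v$ vanishes on it, and
$$\mu_v(P)=\mu_v(\rho(\lambda))=\sum_ac_a(v)\rho(\theta_a(v))=\sum_ac_a(v)P(J_a(v)).\qquad∎$$

### A.4 From circuits to polynomial identities

Fix an integer $r\ge4$ with $r>5K/\eta$. This is possible because $K$ depends only on $C$. Put $n=\lceil(3N)^{1/r}\rceil$. From now on, implied constants depend on $C$ and $r$.

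*Equations on a grid.* Give each input of the circuit one cell of $[n]^r$. Give each gate three cells, for its two inputs and its output. Let $\pi_0$ be a permutation whose cycles are the sets of cells carrying the same wire. Let $\pi_1$ and $\pi_2$ swap the output cell of each gate with its first and its second input cell, respectively. All three fix the unused cells.

An array $w:[n]^r\to\mathbb R$ describes an accepting computation when

- $w^2=w$ and $w\circ\pi_0=w$ everywhere;
- $w=1-(w\circ\pi_1)(w\circ\pi_2)$ at the output cell of each gate;
- $w=1$ at the output of the circuit.

Add the array $\bar w=2w-1$. Factor each $\pi_j$ by (F3), and add one array for the composition of $w$ with each initial segment of the factorisation. The definition of each new array is an equation within an axis-parallel line.

We obtain $O(1)$ arrays and $O(1)$ families of equations. Each family $e$ has a direction $i(e)\in[r]$. Its equation at $h\in[n]^r$ reads $e_h=0$, where $e_h$ is a polynomial of degree at most $2$, possibly zero, with bounded integer coefficients. Its variables are the values of the arrays on the line through $h$ in direction $i(e)$.

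Let $h^1,\dots,h^m$ be the cells of the ordinary inputs. As the arrays range over all real solutions, $(\bar w(h^j))_{j\le m}$ ranges exactly over $\Omega$.

*Identities on $\mathbb R^r$.* Interpolate the arrays of a solution, and the coefficients of $e_h$, by polynomials in $v\in\mathbb R^r$ of degree less than $n$ in each variable. Evaluate $e_v$ on the values of the interpolated arrays at the $n$ points obtained from $v$ by setting $v_{i(e)}$ to $1,\dots,n$. The result is a polynomial in $v$, of degree less than $3n$ in each variable, that vanishes on $[n]^r$. Successive division by $Z(v_i)=\prod_{j\in[n]}(v_i-j)$ writes it as $\sum_iZ(v_i)G_{e,i}(v)$.

Collect the interpolated arrays, with $\bar w$ first, and the quotients $G_{e,i}$ in a vector $\Phi$ of $O(1)$ polynomials. Each has degree less than $3n$ in each variable.

Let $\Phi^i(v)$ be the restriction of $\Phi$ to the line through $v$ in direction $i$. It is a vector of univariate polynomials, which we identify with its list of coefficients. These coefficients are polynomials in $v$ of total degree at most $3rn$, and they do not depend on $v_i$. The relations above take the form
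$$\tilde e\big(v,\Phi^{i(e)}(v)\big)=0\qquad(v\in\mathbb R^r), \tag{8}$$
where each $\tilde e$ is a fixed polynomial of degree at most $2$ in its second argument.

Conversely, any real $\Phi$ with these degree bounds that satisfies (8) restricts to a solution on $[n]^r$, because $Z$ vanishes on $[n]$. For such a $\Phi$ we have $(\Phi(h^j)_1)_{j\le m}\in\Omega$.

*Sizes.* Put $\Delta=3rn\ell$ and $B=2(C+1)\Delta+1=O(n)$. The *view* of $\Phi$ at $v$ is $(\Phi^1(v),\dots,\Phi^r(v))$. It has $O(n)$ entries.

For the $\Phi$ constructed above and $v\in[B]^r$, these entries are fractions with denominator $(n!)^{3r}$ and numerators of size $2^{O(n^2\log n)}$. Indeed, the divisions take $O(n)$ steps, each of which multiplies the largest coefficient by at most $1+(n+1)!$. So for large $n$, all these views are values of one fixed affine map $J=(J^1,\dots,J^r)$ of $p\le n^5$ bits, whose coefficients have $O(n^3)$ bits.

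### A.5 Proof of Proposition 4.2

*The system.* For each $v\in[B]^r$, take a copy $(\mu_v,y_v)$ of the system of Lemma A.1. Through the affine map above, $\mu_v$ acts on polynomials in $J$ of degree at most $\ell$. Write $J^i[t]$ for the value at $t$ of the vector of univariate polynomials with coefficients $J^i$. Add variables $u_1,\dots,u_m$ and the following linear conditions.

- **(L1)** For $\deg P\le\ell$, the map $v\mapsto\mu_v(P(J))$ is the restriction of a polynomial of total degree at most $\Delta$. This polynomial is unique, and we use it to define $\mu_v$ for all $v\in\mathbb R^r$.
- **(L2)** For $\deg P\le2C$, $\mu_v(P(J^i))$ does not depend on $v_i$.
- **(L3)** For $\deg P\le2C$, $\mu_v(P(J^i[v_i]))$ does not depend on $i$.
- **(L4)** For $\deg P\le C$ and each family $e$, $\mu_v\big(\tilde e(v,J^{i(e)})\,P(J^{i(e)})\big)=0$.
- **(L5)** $u_j$ is the first coordinate of $\mu_v(J^1[v_1])$ at $v=h^j$.

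Conditions (L2)–(L4) are polynomial identities in $v\in\mathbb R^r$. Comparing coefficients and clearing denominators turns all conditions into homogeneous linear equations whose integer coefficients have $O(n^3)\le N$ bits. The number of variables is
$$d_0\le m+B^rp^K=O(N^{1+5K/r}),$$
which is at most $N^{1+\eta}$ for large $N$.

Let $A$ consist of a maximal independent set of these equations, padded with zero rows. Let $I$ index all the variables $y_v$, and put $M=B^rM_0$.

*Part (a).* Given $a\in\Omega$, take an accepting computation and its vector $\Phi$. At each grid point, use Lemma A.1(a) with the bits of the view. Then $\mu_v$ is evaluation at the view of $\Phi$, first on the grid and then for all real $v$. Conditions (L1)–(L5) hold with $u_{[m]}=a$, and $\|u_I\|_0=M$.

*Part (b).* If $\|u_I\|_0\le CM/4$, then $\|y_v\|_0\le CM_0/2$ for at least half of the grid points. Lemmas A.1 and A.2 give a box $U$ and an analytic family of $C$-atomic measures $\nu_v$, $v\in U$.

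Let $\nu^i_v$ be the marginal of $J^i$ under $\nu_v$. By (L2) and (F2), it does not depend on $v_i$. By (L3) and (F2), its image $\rho_v$ under evaluation at $v_i$ does not depend on $i$.

The atoms and weights of $\rho_v$ are given by analytic functions of $v$. Merge the atoms that coincide identically, drop the weights that vanish identically, and shrink $U$. We obtain
$$\rho_v=\sum_{a=1}^{c'}\gamma_a(v)\,\delta_{\Phi_a(v)},\qquad c'\le C,$$
with $\gamma_a,\Phi_a$ analytic, the points $\Phi_a(v)$ distinct, and $\gamma_a(v)\ne0$ throughout $U$.

Consider a segment of $U$ in direction $i$. Along it, $\rho_v$ is the image of one fixed measure $\nu_v^i$ with finitely many atoms. So $\gamma_a$ takes finitely many values on the segment, and is constant there. Likewise, at each point of the segment, $\Phi_a$ agrees with one of finitely many vectors of polynomials of degree less than $3n$. By analyticity it agrees with one of them on the whole segment.

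This holds for all segments and all directions. Hence each $\gamma_a$ is constant on $U$, and $\partial_i^{3n}\Phi_a=0$ for every $i$. So each $\Phi_a$ is a vector of polynomials of degree less than $3n$ in each variable.

Next, for $v\in U$,
$$\nu^i_v=\sum_a\gamma_a\,\delta_{\Phi^i_a(v)}. \tag{9}$$
Indeed, neither side depends on $v_i$, and both have the same image under evaluation at every $v_i$ in an interval. All but finitely many of these evaluations are injective on the union of the two supports.

The atoms in (9) are distinct, because their values at $v_i$ are. In (L4), choose $P$ to isolate one of them, as in (F2). This shows that each $\Phi_a$ satisfies (8) on $U$, and hence on $\mathbb R^r$. Therefore $(\Phi_a(h^j)_1)_{j\le m}\in\Omega$ for each $a$.

Finally, $\mu_v(J^1[v_1])=\sum_a\gamma_a\Phi_a(v)$ on $U$. Both sides are polynomials in $v$, so they agree everywhere. By (L5),
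$$u_{[m]}=\sum_{a=1}^{c'}\gamma_a\,\big(\Phi_a(h^j)_1\big)_{j\le m},$$
which is a linear combination of at most $C$ elements of $\Omega$. ∎
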